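# The exact trade-off between rate and cost for retrieving information from noisy quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation values can survive noise that destroys a quantum state, but retrieving them takes extra samples. We determine the asymptotic cost for optimally encoded states. Suppose $nr$ qubits are encoded into $n$ uses of a finite-dimensional memoryless channel, the observable is chosen after the encoding, and encoding and retrieval are noiseless. For every rate $r$ below half the logarithm of the channel's rank as a linear map, the optimal quasiprobability cost of the worst observable is $2^{nE(r)+o(n)}$. Here $E$ is the Legendre transform of a regularized family of Schatten norms. Above that rate the cost is infinite. The family agrees with the Rényi coherent information up to order two and then continues with the singular values of the transfer matrix. It yields one measure of recoverability whose endpoints are given by the quantum capacity and the effective shadow dimension. For an invertible channel on a $D$-dimensional system, $E(r)$ tends to $-D^{-2}\log|\det\mathcal N|$ as $r$ approaches $\log D$. For qubit dephasing we obtain the whole curve in closed form.

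## 1 Introduction

### 1.1 Background

Error correction protects a quantum state by spending qubits. Probabilistic error cancellation (PEC) protects expectation values by spending samples [2, 3]. A device with a fixed number of noisy qubits can do both, so one would like to know the best exchange rate between the two resources.

Zhao, Zhao, Xia and Wang [1] studied error cancellation with a retriever that may depend on the observable. They showed that $O$ can be retrieved from a channel $\mathcal N$ exactly when it lies in the image of $\mathcal N^\dagger$. They measured the recoverable range by the dimension of that image, the *effective shadow dimension* $d_{\rm s}(\mathcal N)$. They measured the difficulty of retrieval by the *retrieving cost* $\gamma_O(\mathcal N)$.

The first quantity ignores cost: it is as large for almost complete depolarization as for no noise at all. The second concerns one observable and no encoding. The authors closed by asking for a measure that captures both aspects, and for a way to combine their framework with error correction. We make these requests precise as follows.

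1. *If $nr$ qubits are optimally encoded into $n$ noisy systems, what does it cost to retrieve an arbitrary expectation value?*
2. *Is there one measure of a channel that determines both the recoverable range and this cost?*

### 1.2 Contributions

Let $\mathcal M$ be a channel from $\mathbb C^d$ to a system $B$. A retriever for an observable $O$ is a real combination $\mathcal D=\sum_jc_j\mathcal D_j$ of channels from $B$ to $\mathbb C^d$ such that $\mathcal M^\dagger\circ\mathcal D^\dagger(O)=O$. As in [1], $\gamma_O(\mathcal M)$ is the least value of $\sum_j|c_j|$, and it is infinite if no retriever exists. We study

$$
\Gamma(\mathcal M)=\sup_O\gamma_O(\mathcal M),\qquad
\Gamma_n(r)=\inf_{\mathcal E}\Gamma(\mathcal N^{\otimes n}\circ\mathcal E),
$$

where $\mathcal E$ ranges over encoding channels with input dimension at least $2^{nr}$. The encoder depends on neither the state nor the observable, and it shares no randomness with the retriever. Retrieval is exactly unbiased.

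Theorem 2 determines the exponent of $\Gamma_n(r)$ for every finite-dimensional channel, at every rate except the single point $r=\frac12\log d_{\rm s}(\mathcal N)$. Proposition 6 derives from it a measure that answers the second question. The general formula is regularized, like the formula for the quantum capacity that it contains. We evaluate it near full rate for all invertible channels with equal input and output dimension, and at all rates for qubit dephasing.

The closest coding theorem is due to Cheng and Tomamichel [4], who found the exact decay exponent of the entanglement-generation fidelity above capacity (see also [5]). That fidelity concerns one decoder and one entangled state. Our task needs an exact identity for every observable, with a different retriever for each, and its exponent is different in general. Quasiprobabilistic communication has been studied in one-shot settings, notably with shared randomness or no-signalling assistance [6, 7]. Sampling lower bounds for error mitigation appear in [8, 9]. For a noiseless classical channel, our problem reduces to that of measurements which preserve distinguishability with few outcomes [10]. The restriction to Rényi orders at most two has a classical precedent in soft covering [11]. To our knowledge, no formula for the exponent of $\Gamma_n(r)$ was known for general channels.

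### 1.3 Preliminaries

All systems are finite-dimensional, $\log$ is binary, and $H$ is the von Neumann entropy. We write $\|\cdot\|_p$ for the Schatten norm (a quasi-norm if $p<1$) and $\|\cdot\|$ for the operator norm. Orthonormality of operators refers to the Hilbert–Schmidt inner product. The maximally entangled state of Schmidt rank $d$ is $\Phi_d$.

A linear map $\Lambda$ has a Choi matrix $J_\Lambda=\sum_{ij}|i\rangle\langle j|\otimes\Lambda(|i\rangle\langle j|)$. It also has a transfer matrix $M_\Lambda$, its matrix in the basis of matrix units. The two have the same entries, so $\|J_\Lambda\|_2=\|M_\Lambda\|_2$. If $\Lambda$ preserves Hermiticity, its singular vectors can be chosen Hermitian. For a channel $\mathcal N:A\to B$ we have $d_{\rm s}(\mathcal N)=\operatorname{rank}M_{\mathcal N}$, and the shadow destructivity of [1] is $\zeta(\mathcal N)=\log(d_A^2/d_{\rm s}(\mathcal N))$.

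The $\varepsilon$-typical projector $P$ of $\sigma^{\otimes m}$ selects the eigenvalues between $2^{-m(H(\sigma)+\varepsilon)}$ and $2^{-m(H(\sigma)-\varepsilon)}$. The weight $\operatorname{Tr}[(I-P)\sigma^{\otimes m}]$ decays exponentially in $m$. For any projector $P$ and Hermitian $Y$,

$$
\|PYP\|_2^2\ge\|Y\|_2^2-2\operatorname{Tr}[(I-P)Y^2].\tag{1}
$$

We use two results from quantum Shannon theory.

* **Hashing [12].** Given copies of a state $\chi_{SB}$, local operations and classical communication from $S$ to $B$ distil ebits at any rate below $H(\chi_B)-H(\chi)$, with fidelity tending to one.
* **Rényi coherent information [4, Proposition 1 and Theorem 4].** Let $\widetilde D_\alpha$ be the sandwiched Rényi divergence. For $\alpha>1$, let $I_\alpha(\mathcal N)$ be the regularization of $\max_\psi\inf_\sigma\widetilde D_\alpha((\mathrm{id}\otimes\mathcal N)(\psi)\|I\otimes\sigma)$, with $\psi$ pure. Entanglement generation at rate $r$ over $n$ uses has fidelity at most $2^{-n\frac{\alpha-1}{\alpha}(r-I_\alpha)}$. As $\alpha\downarrow1$, $I_\alpha(\mathcal N)$ tends to the quantum capacity $C_Q(\mathcal N)$.

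The second result is used only in Sections 2.4 and 2.5.

## 2 Main Results

### 2.1 A Coding Theorem for the Retrieving Cost

We first express the worst-case cost without reference to retrievers.

**Lemma 1.** *For every channel $\mathcal M$,*

$$
\Gamma(\mathcal M)=\sup_{X=X^\dagger\ne0}\frac{\|X\|_1}{\|\mathcal M(X)\|_1}\ge1 .
$$

*If this is finite, every observable $O$ equals $\mathcal M^\dagger(Q)$ for a Hermitian $Q$ with $\|Q\|\le\Gamma(\mathcal M)\|O\|$.*

**Proof.** Call the supremum $g$. By the Hahn–Banach theorem, $g$ is the least constant for which every $O$ has a preimage of norm at most $g\|O\|$. A retriever of cost $\gamma$ supplies the preimage $\mathcal D^\dagger(O)$, of norm at most $\gamma\|O\|$. Hence $g\le\Gamma$.

Conversely, suppose $g$ is finite. Multiples of $I$ cost at most one. After scaling, any other observable is $O=cI+O_0$, where $O_0$ has extreme eigenvalues $\pm1$. Take a preimage $Q_0$ of $O_0$ with $\|Q_0\|\le g$. Measure $\{(I\pm Q_0/g)/2\}$ and prepare one of the two extreme eigenvectors according to the outcome. The two possible assignments give channels with $\mathcal D_\pm^\dagger(O)=cI\pm Q_0/g$. Then $\frac{g+1}2\mathcal D_+-\frac{g-1}2\mathcal D_-$ retrieves $O$ at cost $g$. ∎

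A *seed* for $\mathcal N:A\to B$ is a completely positive map $\mathcal A$ from any system $S$ to $A$ with $\operatorname{Tr}\mathcal A(I)=1$. Equivalently, $J_{\mathcal A}$ is a state on $SA$. Let $\Lambda=\mathcal N\circ\mathcal A$, and let $\sigma$ be a state whose support contains that of $\Lambda(I)$. Inverses are taken on the support. For $s>0$ put

$$
u=\min\{s,\tfrac12\},\qquad \Lambda_\sigma(\cdot)=\sigma^{-u/2}\Lambda(\cdot)\sigma^{-u/2},
$$

$$
\varphi_s(\Lambda,\sigma)=
\begin{cases}
\|J_{\Lambda_\sigma}\|_\alpha,\quad \alpha=\dfrac1{1-s}, & s\le\frac12,\\[2mm]
\|M_{\Lambda_\sigma}\|_q,\quad q=\dfrac4{2s+1}, & s\ge\frac12 .
\end{cases}
$$

The two expressions agree at $s=\frac12$. Define $\Psi_0=0$ and

$$
\Psi_s(\mathcal N)=\sup_{n\ge1}\frac1n\log\,\sup_{\mathcal A}\,\inf_\sigma\varphi_s(\mathcal N^{\otimes n}\circ\mathcal A,\sigma).\tag{2}
$$

**Theorem 2** (Rate–cost trade-off). *Let $\mathcal N$ be a finite-dimensional channel and $r_{\max}=\frac12\log d_{\rm s}(\mathcal N)$. For $0\le r<r_{\max}$,*

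$$
\lim_{n\to\infty}\frac1n\log\Gamma_n(r)=E(r):=\sup_{s\ge0}\,[\,sr-\Psi_s(\mathcal N)\,].
$$

*For $r>r_{\max}$, $\Gamma_n(r)=\infty$ for all $n$. The function $E$ is finite exactly for $r\le r_{\max}$, and for all $s\geq0$,*

$$
\Psi_s(\mathcal N)=\sup_{r\le r_{\max}}[\,sr-E(r)\,].\tag{3}
$$

The lower bound is short and uses only Pauli observables. The main work is to construct one encoder that serves all observables. We first turn a large value of $\varphi_s$ into a large family of measurements that respond to the input (Proposition 5). A random compression makes these responses span a substantial part of a full matrix algebra. A second random compression then makes every observable of a slightly smaller code retrievable (Proposition 4).

### 2.2 A Lower Bound for Every Encoder

**Proposition 3.** *If $\mathcal E$ has input dimension $d$, then for every $s\ge0$,*

$$
\Gamma(\mathcal N^{\otimes n}\circ\mathcal E)\ge(d/2)^s\,2^{-n\Psi_s(\mathcal N)} .
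$$

**Proof.** Assume that $s>0$ and that the cost $\Gamma$ is finite. By Lemma 1, restricting the input to a subspace does not increase the cost. Losing at most a factor two in $d$, we may therefore take $d$ to be a power of two. Use the seed $\mathcal E/d$, so that $\Lambda=\mathcal N^{\otimes n}\circ\mathcal E/d$. We show that $\varphi_s(\Lambda,\sigma)\ge d^s/\Gamma$ for every admissible $\sigma$.

For each of the $d^2$ Pauli strings $P$, choose $Q_P$ with $\Lambda^\dagger(Q_P)=P/d$ and $\|Q_P\|\le\Gamma$. By Hölder's inequality, $Y_P=\sigma^{1/4}Q_P\sigma^{1/4}$ has $\|Y_P\|_2\le\Gamma$.

* *Case 1: $s\le\frac12$.* Let $Z=d^{-2}\sum_PP^T\otimes Q_P$. Then $\operatorname{Tr}[J_\Lambda Z]=1$ and $\|Z\|\le\Gamma$. Orthogonality of the Pauli strings gives $\|\sigma^{1/4}Z\sigma^{1/4}\|_2\le\Gamma/\sqrt d$. The three-lines theorem, applied to $z\mapsto\sigma^{z/4}Z\sigma^{z/4}$, gives
$$
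\|\sigma^{s/2}Z\sigma^{s/2}\|_{1/s}\le\Gamma^{1-2s}(\Gamma/\sqrt d)^{2s}=\Gamma d^{-s}.
$$
Hölder's inequality now yields $1\le\varphi_s\,\Gamma d^{-s}$.

* *Case 2: $s\ge\frac12$.* Since $\Lambda_\sigma^\dagger(Y_P)=P/d$, the map $P/\sqrt d\mapsto\sqrt d\,Y_P$ is a right inverse of $\Lambda_\sigma^\dagger$. The pseudoinverse has the least Hilbert–Schmidt norm among right inverses. Hence the $d^2$ singular values $\mu_j$ of $\Lambda_\sigma$ satisfy $\sum_j\mu_j^{-2}\le d^3\Gamma^2$. By the power mean inequality,
$$
\varphi_s\ge d^{2/q}\Big(d^{-2}\sum_j\mu_j^{-2}\Big)^{-1/2}\ge\frac{d^{2/q-1/2}}\Gamma=\frac{d^s}\Gamma .\qquad∎
$$

### 2.3 Constructing Optimal Codes

A *certificate* for a channel $\mathcal N$ consists of a seed $\mathcal A$, Hermitian operators $Q_i$ on $B$ with $\sum_iQ_i^2\le I$, an integer $K\ge1$ and a number $t>0$. With $\Lambda=\mathcal N\circ\mathcal A$, we require the *response map*

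$$
v\mapsto\Lambda^\dagger\Big(\sum_iv_iQ_i\Big)
$$

to have at least $K$ singular values that are at least $t$. The *rate* and *exponent* of the certificate are

$$
r=\tfrac12\log K,\qquad e=-\log(tK^{3/4}).
$$

For example, the identity channel on $\log d$ qubits has the certificate $\mathcal A=\mathrm{id}/d$, $Q_P=P/d$, with rate $\log d$ and exponent zero.

Tensor products of certificates are certificates, and their rates and exponents add. Mixing the $Q_i$ by a real contraction does not increase $\sum_iQ_i^2$. A singular value decomposition therefore brings any certificate into *normal form*: there are exactly $K$ operators, and $\Lambda^\dagger(Q_i)=tU_i$ with orthonormal Hermitian $U_i$.

**Proposition 4** (Certificates give codes). *Suppose $\mathcal N$ has a certificate with rate $r$ and exponent $e$. For every $\varepsilon>0$ and all large $m$, there is an encoder $\mathcal E$ with input dimension at least $2^{m(r-\varepsilon)}$ and $\Gamma(\mathcal N^{\otimes m}\circ\mathcal E)\le2^{m(e+\varepsilon)}$.*

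The first two steps below use typical subspaces and random local maps in the manner of entanglement combing [13].

**Proof.** Use the normal form. If $K=1$, then $t\le\|\Lambda^\dagger(Q_1)\|_1\le1$, so $e\ge0$ and a one-dimensional code suffices. Assume $K\ge2$. Put $L=K^m$ and $\kappa=2^{\delta m}$, with $\delta>0$ to be chosen.

*Step 1: flattening.* View each $U_i$ as a unit vector on two copies of $S$. Their uniform mixture has entropy $\log K$. Its marginals are $\nu=K^{-1}\sum_iU_i^2$ and $\nu^T$, so subadditivity gives $H(\nu)\ge\frac12\log K$.

From now on $Q_i$ and $U_i$ denote the $L$ tensor products of length $m$. Let $P$ be the $\delta$-typical projector of $\nu^{\otimes m}$, and put $U_i'=PU_iP$ and $T=\sum_iU_i'^2$. The Gram matrix of the $U_i'$ is at most $I$, and $T\le LP\nu^{\otimes m}P$. With (1), this gives for large $m$

$$
\|T\|\le\kappa\sqrt L,\qquad L/2\le\operatorname{Tr}T\le L .
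$$

*Step 2: compression.* Let $d=\lceil\sqrt L\rceil$. Let $G,G'$ be independent maps from $S^{\otimes m}$ to $\mathbb C^d$ with independent centered complex Gaussian entries of variance $1/d$. Write $\Omega=G^\dagger G$ and $\Omega'=G'^\dagger G'$. The Gram matrix of the operators $GU_i'G'^\dagger$ is $\mathsf G_{ij}=\operatorname{Tr}[U_i'\Omega U_j'\Omega']$.

We have $\mathbb E\,\Omega=I$ and $\mathbb E\,\Omega\otimes\Omega=I+\mathrm{SWAP}/d$. Hence $\mathbb E\operatorname{Tr}\mathsf G=\operatorname{Tr}T\ge L/2$, and

$$
\mathbb E\operatorname{Tr}\mathsf G^2=\sum_{ij}(\operatorname{Tr}U_i'U_j')^2+\frac{2\operatorname{Tr}T^2}d+\frac{(\operatorname{Tr}T)^2}{d^2}\le4\kappa L .
$$

Let $k_0$ count the eigenvalues of $\mathsf G$ that are at least $\frac14$. Sum the inequality $x\le\frac14+\frac{x^2}{32\kappa}+8\kappa\mathbf 1[x\ge\frac14]$ over the eigenvalues and take expectations. This gives $\mathbb Ek_0\ge L/(64\kappa)$. Since $k_0\le L$, the event $k_0\ge L/(128\kappa)$ has probability at least $1/(128\kappa)$.

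The variable $z=\operatorname{Tr}[(\Omega+\Omega')P\Lambda^\dagger(I)^{\otimes m}P]$ has mean at most $2$, so it exceeds $512\kappa$ with probability at most $1/(256\kappa)$. Fix $G,G'$ with $k_0\ge L/(128\kappa)$ and $z\le512\kappa$.

With $F_a=G+\mathrm i^aG'$, polarization gives $GYG'^\dagger=\frac14\sum_{a=0}^3\mathrm i^aF_aYF_a^\dagger$. By Weyl's inequality, the $(4j-3)$-th singular value of a sum of four maps is at most the sum of their $j$-th singular values. Thus, for some $F=F_a$, the map $v\mapsto\sum_iv_iFU_i'F^\dagger$ has at least $k_0/4$ singular values that are at least $\frac12$.

Define $\Lambda_1(X)=\Lambda^{\otimes m}(PF^\dagger XFP)$. Then $\operatorname{Tr}\Lambda_1^\dagger(I)\le2z\le2^{10}\kappa$. Since $d^2\le4L$, the response map of $\Lambda_1$ has at least $d^2/(2^{11}\kappa)$ singular values that are at least $t^m/2$.

*Step 3: truncation.* Put $\kappa_1=2^{24}\kappa^2$. Let $\Pi$ project onto the eigenvalues of $\Lambda_1^\dagger(I)$ that are at most $\kappa_1/d$, and define $\Lambda_2(X)=\Lambda_1(\Pi X\Pi)$. The rank of $I-\Pi$ is at most $d/(2^{14}\kappa)$. The map $Y\mapsto Y-\Pi Y\Pi$ therefore has rank at most $d^2/(2^{13}\kappa)$. It follows that $\Lambda_2^\dagger(I)\le(\kappa_1/d)I$, and that the response map of $\Lambda_2$ still has at least $d^2/\kappa_1$ singular values that are at least $t^m/2$.

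*Step 4: all observables.* Pass to normal form and apply Lemma S2 to $\Lambda_2$, with parameters $\kappa_1$ and $\beta\in(0,1]$. For small $\delta$ and large $m$, we obtain a channel $X\mapsto\Lambda_2(VXV^\dagger)$ with input dimension $\lfloor d\kappa_1^{-C_\beta}\rfloor$ and cost at most

$$
\frac{2\kappa_1^{C_\beta}d^\beta}{t^md^{3/2}}\le2\kappa_1^{C_\beta}d^\beta\,2^{me}.
$$

This channel has the form $\mathcal N^{\otimes m}\circ\mathcal E$ with $\mathcal E$ completely positive. Both the composition and $\mathcal N$ preserve trace, so $\mathcal E$ does too. Choose first $\beta$ and then $\delta$ small enough. ∎

To find certificates we need a suitable state $\sigma$. For $s\le\frac12$, put $\chi=J_{\Lambda_\sigma}^\alpha/\varphi_s^\alpha$. For $s>\frac12$, take a singular value decomposition $\Lambda_\sigma(X_i)=\mu_iY_i$ with $\mu_i>0$ and Hermitian singular vectors, and put $\pi_i=\mu_i^q/\varphi_s^q$. Define

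$$
\widehat\sigma=\operatorname{Tr}_S\chi\quad(s\le\tfrac12),\qquad
\widehat\sigma=\sum_i\pi_iY_i^2\quad(s>\tfrac12).
$$

We call $\sigma$ *stationary* if $\widehat\sigma=\sigma$. Lemma S1 shows that a stationary state always exists.

**Proposition 5** (Norms give certificates). *Let $s>0$, let $\Lambda=\mathcal N\circ\mathcal A$ for a seed $\mathcal A$, and let $\sigma$ be stationary. Put $\varphi=\varphi_s(\Lambda,\sigma)$. For every $\varepsilon>0$ and all large $m$, the channel $\mathcal N^{\otimes m}$ has a certificate with*

$$
sr-e=\log(tK^{3/4+s/2})\ge m(\log\varphi-2\varepsilon).
$$

**Proof.** Write $\sigma_m=\sigma^{\otimes m}$, and let $P$ be its $\varepsilon$-typical projector.

*Case 1: $s\le\frac12$.* We use a change of measure, as is customary for strong converse exponents [14]. Put $c=H(\sigma)-H(\chi)$, which by stationarity is the coherent information of $\chi$. Hashing provides a power of two $d$ with $m(c-\varepsilon)\le\log d=O(m)$, an instrument with Kraus operators $G_x:S^{\otimes m}\to\mathbb C^d$, and decoding channels $\mathcal D_x$. Together they turn $\chi^{\otimes m}$ into $\Phi_d$ with fidelity tending to one. If $c\le0$, take $d=1$.

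Let $\Pi$ be the $\varepsilon$-typical projector of $\chi^{\otimes m}$. Since $J_{\Lambda_\sigma}=\varphi\chi^{1-s}$,

$$
J_{\Lambda_\sigma}^{\otimes m}\ge\varphi^m2^{sm(H(\chi)-\varepsilon)}\,\Pi\chi^{\otimes m}.
$$

The operator $F=2^{-sm(H(\sigma)+\varepsilon)/2}P\sigma_m^{-s/2}$ is a contraction on the output, and

$$
FJ_\Lambda^{\otimes m}F^\dagger\ge\varphi^m2^{-sm(c+2\varepsilon)}\,P\Pi\chi^{\otimes m}P .
$$

The operator $P\Pi\chi^{\otimes m}P$ is within $o(1)$ of $\chi^{\otimes m}$ in trace norm. Thus applying $F$ and then the hashing protocol to $J_\Lambda^{\otimes m}$ gives an overlap with $\Phi_d$ of at least

$$
f=\tfrac12\varphi^m2^{-sm(c+2\varepsilon)} .
$$

Some outcome $x$ of the instrument has conditional overlap at least $f$. Conditioning $J_{\mathcal A}^{\otimes m}$ on it defines a seed $\mathcal A'$ with input $\mathbb C^d$. Let $\Lambda'=\mathcal N^{\otimes m}\circ\mathcal A'$ and $\mathcal D=\mathcal D_x(F\cdot F^\dagger)$. For each Pauli string $W$, put $Q_W=\mathcal D^\dagger(W)/d$. Then $\sum_WQ_W^2\le I$. Since $\Phi_d=d^{-2}\sum_WW^T\otimes W$, the singular values $t_1\ge t_2\ge\cdots$ of the response map satisfy

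$$
f\le\frac1d\sum_W\operatorname{Tr}[W\Lambda'^\dagger(Q_W)]\le\frac1{\sqrt d}\sum_{j\le d^2}t_j .
$$

Hence $Kt_K\ge f\sqrt d/(1+2\ln d)$ for some $K\le d^2$. Because $s/2-1/4\le0$,

$$
t_KK^{3/4+s/2}=Kt_K\cdot K^{s/2-1/4}\ge\frac{fd^s}{1+2\ln d}\ge\frac{\varphi^m2^{-3s\varepsilon m}}{O(m)},
$$

which proves the claim.

*Case 2: $s>\frac12$.* Index tensor products of singular vectors by strings $i$. Some type class $\mathcal I$ has $\pi^{\otimes m}$-probability at least $1/b$, where $b=(m+1)^{d_B^2}$. Its strings share one singular value $\mu$. The choice of $\mathcal I$ and stationarity give

$$
|\mathcal I|\mu^q\ge\varphi^{mq}/b,\qquad\sum_{i\in\mathcal I}Y_i^2\le b|\mathcal I|\,\sigma_m .\tag{4}
$$

For $i\in\mathcal I$ put $Q_i=\sigma_m^{-1/4}PY_iP\sigma_m^{-1/4}$. By (4),

$$
\sum_{i\in\mathcal I}Q_i^2\le\|P\sigma_m^{-1/2}\|\;b|\mathcal I|\;P\sigma_m^{1/2}\le2^{\varepsilon m}b|\mathcal I|\,I .
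$$

For $i,j\in\mathcal I$ we have

$$
\operatorname{Tr}[X_j(\Lambda^{\otimes m})^\dagger(Q_i)]=\mu\operatorname{Tr}[Y_jPY_iP].
$$

The matrix $(\operatorname{Tr}[Y_jPY_iP])$ lies between $0$ and $I$. By (1) and (4), its trace is at least $\frac34|\mathcal I|$ for large $m$. So it has at least $K=\lceil|\mathcal I|/2\rceil$ eigenvalues that are at least $\frac12$. Normalizing the $Q_i$ gives a certificate with $t=\frac\mu2(2^{\varepsilon m}b|\mathcal I|)^{-1/2}$. Since $1/q=s/2+1/4$,

$$
tK^{3/4+s/2}\ge\frac{\mu|\mathcal I|^{1/q}\,2^{-\varepsilon m/2}}{\operatorname{poly}(m)} .
$$

The first inequality in (4) finishes the proof. ∎

**Proof of Theorem 2.** Consider the pairs $(r,e)\in\mathbb R^2$ such that, for some $n$, the channel $\mathcal N^{\otimes n}$ has a certificate with rate at least $nr$ and exponent at most $ne$. Tensor products show that the closure of this set is convex. It is the epigraph of a closed, convex, nondecreasing function $E_*$.

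Proposition 4 and $\Gamma\ge1$ give $E_*\ge0$. A one-dimensional seed with $Q_1=I$ gives $E_*(0)=0$. Every certificate for $\mathcal N^{\otimes n}$ has $K\le d_{\rm s}(\mathcal N)^n$. The seed $\mathrm{id}/d_A$, with a rescaled basis of output observables, attains $K=d_{\rm s}(\mathcal N)$. Thus $E_*$ is finite exactly for $r\le r_{\max}$.

Let $E_*^*(s)=\sup_r[sr-E_*(r)]$. It is infinite for $s<0$ and zero at $s=0$. Fix $s>0$. Proposition 5 and Lemma S1, applied to each $\mathcal N^{\otimes n}$, give $E_*^*(s)\ge\Psi_s$. Applying Proposition 3 to the codes of Proposition 4 gives $E_*^*(s)\le\Psi_s$. Convex duality now yields $E_*=E$ and (3).

Let $0\le r<r_{\max}$. Proposition 3 gives $\liminf\frac1n\log\Gamma_n(r)\ge E(r)$. The convex function $E$ is continuous at $r$. So for each $\varepsilon>0$, some block has a certificate whose rate per use exceeds $r$ and whose exponent per use is below $E(r)+\varepsilon$. Apply Proposition 4 to that block and feed a fixed state into any leftover uses. This gives the matching upper bound.

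Finally, finite cost requires $\mathcal N^{\otimes n}\circ\mathcal E$ to be injective. This forces $d^2\le d_{\rm s}(\mathcal N)^n$ and excludes $r>r_{\max}$. ∎

### 2.4 A Unified Measure of Recoverability

Define the *recoverability of order $s>0$* by $R_s(\mathcal N)=\Psi_s(\mathcal N)/s$. By (3), it is the best rate after a penalty of $1/s$ per unit of cost exponent. By Theorem 2, this family determines the whole trade-off.

**Proposition 6.** *The recoverability has the following properties.*

1. *(Interpolation) $R_s$ is nondecreasing in $s$, with*
$$
\lim_{s\downarrow0}R_s(\mathcal N)=C_Q(\mathcal N),\qquad
\lim_{s\to\infty}R_s(\mathcal N)=\log d_A-\tfrac12\zeta(\mathcal N).
$$
2. *(Threshold) $E(r)=0$ if and only if $r\le C_Q(\mathcal N)$.*
3. *(Data processing) $R_s(\mathcal N\circ\mathcal M)\le\min\{R_s(\mathcal N),R_s(\mathcal M)\}$.*
4. *(Superadditivity) $R_s(\mathcal N\otimes\mathcal M)\ge R_s(\mathcal N)+R_s(\mathcal M)$.*

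**Proof.** By (3), $\Psi_s$ is convex in $s$. Together with $\Psi_0=0$, this gives monotonicity. Equation (3) also gives $sr_{\max}-E(r_{\max})\le\Psi_s\le sr_{\max}$, and hence the second limit.

For $s\le\frac12$ we have $\log\varphi_s(\Lambda,\sigma)=s\widetilde D_\alpha(J_\Lambda\|I\otimes\sigma)$. In this range pure $J_{\mathcal A}$ suffice, by data processing for $\widetilde D_\alpha$ [15]: decompose a mixed state into pure states and give the label to the receiver. So $R_s=I_{1/(1-s)}$, and [4] gives the first limit. Item 2 follows, because $E(r)=0$ exactly when $r\le\inf_sR_s$.

For items 3 and 4, recall that $\Psi_s$ is the supremum of $sr-e$ per use over certificates. A certificate for $\mathcal N\circ\mathcal M$ is one for $\mathcal N$, after absorbing $\mathcal M$ into the seed. It also gives one for $\mathcal M$, since $\sum_i\mathcal N^\dagger(Q_i)^2\le\mathcal N^\dagger(\sum_iQ_i^2)\le I$. The same holds for tensor powers. Item 4 follows by tensoring certificates of a common block length. ∎

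**Remark 1.** The exponent $E$ is exact for the quasiprobability cost. Its two thresholds hold for all estimation protocols, including biased and collective ones, by a distinguishability argument as in [9]. Suppose $\Gamma=\Gamma(\mathcal M)>1$, and take $X$ attaining the supremum in Lemma 1 with $\|X\|_1=2$. Then $|\operatorname{Tr}X|\le2/\Gamma$. The normalized positive and negative parts $\rho_\pm$ of $X$ therefore satisfy $\|\mathcal M(\rho_+-\rho_-)\|_1\le4/\Gamma$. The observable $\operatorname{sgn}X$ has values $\pm1$ on these states. Estimating it with error below one and confidence $2/3$ needs at least $\Gamma/6$ copies. Conversely, $O(\Gamma^2)$ copies estimate any fixed observable of norm one to constant precision.

### 2.5 Case Studies and Applications to Error Mitigation

Near full rate, the regularization can be removed for invertible channels.

**Proposition 7** (Determinant law). *Let $\mathcal N$ be a channel on a $D$-dimensional system, $D\ge2$, that is invertible as a linear map. Then*

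$$
\lim_{r\uparrow\log D}E(r)=-\frac1{D^2}\log|\det M_{\mathcal N}| .
$$

**Proof.** Here $r_{\max}=\log D$. Since $E$ is closed and nondecreasing, the limit equals $E(\log D)$. By (3), $s\log D-\Psi_s$ is nondecreasing in $s$, so $E(\log D)$ is its limit as $s\to\infty$.

Let $s>\frac12$, and define $b$ by $1/b=1/q-1/2$. Every seed has $\|M_{\mathcal A}\|_2=\|J_{\mathcal A}\|_2\le1$. The maximally mixed $\sigma$ and Hölder's inequality give

$$
\Psi_s\le\log\big(D^{1/2}\|M_{\mathcal N}\|_b\big)=s\log D+\log\big(D^{-2/b}\|M_{\mathcal N}\|_b\big).
$$

As $s\to\infty$ we have $b\to0$, and the power mean in the last term tends to $|\det M_{\mathcal N}|^{1/D^2}$.

For the reverse bound use the seed $\mathrm{id}/D$. Every admissible $\sigma$ has full rank and $\det\sigma\le D^{-D}$. The arithmetic–geometric mean inequality gives

$$
\varphi_s\ge D^{2/q-1}(\det\sigma)^{-1/(2D)}|\det M_{\mathcal N}|^{1/D^2}\ge D^s|\det M_{\mathcal N}|^{1/D^2}.\qquad∎
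$$

The geometric mean of the singular values was observed in [8] to govern noise in deep random circuits. Proposition 7 shows that it is the exact optimum for the worst observable when an arbitrarily small fraction of the qubits is given up.

Without encoding, Lemma 1 gives $\Gamma(\mathcal N^{\otimes n})\ge\Gamma(\mathcal N)^n$. Table 1 compares this with the determinant law, using the single-qubit costs of [1]. For each of these noise models, an arbitrarily small loss of rate gives an exponential saving in cost.

| Qubit noise | No encoding (lower bound) | Optimal code, $r\uparrow1$ |
|---|---|---|
| Dephasing, coherence factor $\lambda$ | $\lambda^{-1}$ | $\lambda^{-1/2}$ |
| Depolarizing, strength $\epsilon$ | $(1-\epsilon)^{-1}$ | $(1-\epsilon)^{-3/4}$ |
| Amplitude damping, strength $\epsilon$ | $(1+\epsilon)/(1-\epsilon)$ | $(1-\epsilon)^{-1/2}$ |

*Table 1: Asymptotic worst-case retrieving cost per physical qubit, for noise parameters in $(0,1)$.*

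For dephasing we obtain the entire curve. Let $h$ and $D(\cdot\|\cdot)$ denote binary entropy and binary relative entropy.

**Proposition 8.** *Let $\mathcal N(\rho)=(1-p)\rho+pZ\rho Z$ with $0<p<\frac12$, and put*

$$
\lambda=1-2p,\qquad r_1=1-h\Big(\frac{p^2}{p^2+(1-p)^2}\Big),\qquad r_2=\frac12+\frac12h\Big(\frac{\lambda^2}{1+\lambda^2}\Big).
$$

*Then $r_1<r_2$. With $x,w\in(0,\frac12)$ defined by the equations shown,*

$$
E(r)=\begin{cases}
0,&0\le r\le1-h(p),\\
D(x\|p),\quad h(x)=1-r,&1-h(p)\le r\le r_1,\\
\frac12\big(r-\log(1+\lambda^2)\big),&r_1\le r\le r_2,\\
\frac{1-r}2+w\log\frac1\lambda,\quad h(w)=2r-1,&r_2\le r<1 .
\end{cases}
$$

*For $r_1<r\le r_2$, conventional PEC, meaning one retriever with $\mathcal D\circ\mathcal N^{\otimes n}\circ\mathcal E=\mathrm{id}$, has a strictly larger cost exponent, even with its best encoder.*

The proof is in the Supplemental Material. The advantage of observable-dependent retrieval was shown in [1] for particular observables. In this range of rates it persists, exponentially, for the worst observable and with optimal codes on both sides.

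## 3 Conclusions

We have determined the asymptotic exchange rate between qubits and retrieving cost for finite-dimensional memoryless noise with ideal encoding and retrieval. The cost is subexponential below the quantum capacity. It grows with the exponent $E(r)>0$ between the capacity and $\frac12\log d_{\rm s}(\mathcal N)$, and it is infinite beyond. The quantum capacity and the shadow destructivity thus describe the two ends of a single curve.

Our codes are random, and we do not know whether efficient encoders and retrievers attain $E(r)$. It also remains to find the exact exponent of the number of copies under arbitrary estimation protocols, which Remark 1 places between $E(r)$ and $2E(r)$.

## References

1. X. Zhao, B. Zhao, Z. Xia and X. Wang, Information recoverability of noisy quantum states, *Quantum* 7, 978 (2023).
2. K. Temme, S. Bravyi and J. M. Gambetta, Error mitigation for short-depth quantum circuits, *Phys. Rev. Lett.* 119, 180509 (2017).
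3. J. Jiang, K. Wang and X. Wang, Physical implementability of linear maps and its application in error mitigation, *Quantum* 5, 600 (2021).
4. H.-C. Cheng and M. Tomamichel, No information transmission through quantum channels above capacity, arXiv:2609.08998.
5. S. Beigi and M. Tomamichel, Strong converses for quantum channel capacities from blowing-up lemmata, arXiv:2609.11771.
6. X. Zhao, X. Wang and G. Chiribella, Shadow simulation of quantum processes, arXiv:2401.14934.
7. R. Takagi, X. Yuan, B. Regula and M. Gu, Virtual quantum resource distillation: general framework and applications, *Phys. Rev. A* 109, 022403 (2024).
8. K. Tsubouchi, T. Sagawa and N. Yoshioka, Universal cost bound of quantum error mitigation based on quantum estimation theory, arXiv:2208.09385.
9. R. Takagi, H. Tajima and M. Gu, Universal sampling lower bounds for quantum error mitigation, arXiv:2208.09178.
10. G. Aubrun and C. Lancien, Zonoids and sparsification of quantum measurements, *Positivity* 20, 1 (2016).
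11. S. Yagli and P. Cuff, Exact exponent for soft covering, *IEEE Trans. Inf. Theory* 65, 6234 (2019).
12. I. Devetak and A. Winter, Distillation of secret key and entanglement from quantum states, *Proc. R. Soc. A* 461, 207 (2005).
13. D. Yang and J. Eisert, Entanglement combing, *Phys. Rev. Lett.* 103, 220501 (2009).
14. G. Dueck and J. Körner, Reliability function of a discrete memoryless channel at rates above capacity, *IEEE Trans. Inf. Theory* 25, 82 (1979).
15. M. Tomamichel, *Quantum Information Processing with Finite Resources* (Springer, 2016).
16. M. Hayashi and M. Tomamichel, Correlation detection and an operational interpretation of the Rényi mutual information, *J. Math. Phys.* 57, 102201 (2016).
17. J. Elton, Sign-embeddings of $\ell_1^n$, *Trans. Amer. Math. Soc.* 279, 113 (1983).
18. J. A. Tropp, An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.* 8, 1 (2015).
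19. G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach* (AMS, 2017).
20. H. Maassen and J. B. M. Uffink, Generalized entropic uncertainty relations, *Phys. Rev. Lett.* 60, 1103 (1988).

# Supplemental Material

## S1 Existence of Stationary States

For $s\le\frac12$, stationarity is the fixed-point equation of Hayashi and Tomamichel [16]. The following argument covers both ranges.

**Lemma S1.** *For every $s>0$ and every nonzero completely positive $\Lambda$, a stationary state exists.*

**Proof.** Restrict $B$ to the support of $\Lambda(I)$. As $\sigma$ approaches a singular state, $\|\Lambda_\sigma(I)\|$ diverges, and so does $\varphi_s$. Hence $\varphi_s$ has a minimizer $\sigma>0$.

For Hermitian $K$, put $a_y=e^{yK}\sigma^{-u/2}$ and $\sigma_y=(a_y^\dagger a_y)^{-1/u}$. Then $a_y$ is a unitary times $\sigma_y^{-u/2}$. The value of $\varphi_s$ at the state $\sigma_y/\operatorname{Tr}\sigma_y$ is therefore $(\operatorname{Tr}\sigma_y)^u$ times the relevant norm of the map $e^{yK}\Lambda_\sigma(\cdot)e^{yK}$. Ranks are constant along this path, so both factors are differentiable.

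At $y=0$, the logarithmic derivative of the first factor is $-2\operatorname{Tr}[K\sigma]$. That of the second is $2\operatorname{Tr}[(I\otimes K)\chi]$ for $s\le\frac12$, and $2\sum_i\pi_i\operatorname{Tr}[KY_i^2]$ for $s>\frac12$. Minimality gives $\operatorname{Tr}[K(\widehat\sigma-\sigma)]=0$ for all $K$. ∎

## S2 From Many Observables to All Observables

The next lemma is in the spirit of Elton's theorem [17], which turns an average lower bound on signed sums into a uniform bound on a large subset.

Below, $c$ and $C$ denote positive absolute constants. We use these standard Gaussian estimates [18, 19].

* For Hermitian $N\times N$ matrices $A_j$ and independent standard Gaussians $\xi_j$, we have $\mathbb E\|\sum_j\xi_jA_j\|^2\le C\ln(2N)\|\sum_jA_j^2\|$.
* A seminorm $F$ of a standard Gaussian vector satisfies $\mathbb EF^2\le C(\mathbb EF)^2$. If it is $\ell$-Lipschitz, then $\Pr[F\le\mathbb EF-a]\le e^{-ca^2/\ell^2}$, and likewise for the upper tail.
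* A standard complex Gaussian $d\times p$ matrix $G$ with $p\le d$ has $\mathbb E\|G\|^2\le Cd$, and $\|G\|^2\le9d$ with probability greater than $\frac12$.

**Lemma S2.** *For each $\beta\in(0,1]$ there is a constant $C_\beta$ with the following property. Let $\Lambda$ be completely positive from $\mathbb C^d$ to $B$, let $\kappa\ge2+\ln d+\ln d_B$, and suppose $\Lambda^\dagger(I)\le(\kappa/d)I$. Let $Q_1,\dots,Q_k$ be Hermitian, with*

$$
k\ge d^2/\kappa,\qquad\sum_jQ_j^2\le I,\qquad\Lambda^\dagger(Q_j)=tW_j,
$$

*where $t>0$ and the $W_j$ are orthonormal. Then for every integer $1\le d'\le d\kappa^{-C_\beta}$ there is $V:\mathbb C^{d'}\to\mathbb C^d$ such that $X\mapsto\Lambda(VXV^\dagger)$ is a channel with*

$$
\Gamma\le\frac{\kappa^{C_\beta}d^\beta}{t\,d^{3/2}} .
$$

**Proof.** *Step 1: an auxiliary seminorm.* For $g\in\mathbb R^k$ and Hermitian $Y$, define

$$
\mathfrak n(g)=\max\Big\{\Big\|\sum_jg_jQ_j\Big\|,\ d^{-1/2}\Big\|\sum_jg_jW_j\Big\|\Big\},
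$$

$$
w(Y)=(\operatorname{Tr}W_jY)_j,\qquad|Y|_*=d^{-1/2}\sup_{\mathfrak n(g)\le1}\langle g,w(Y)\rangle .
$$

The two terms in $\mathfrak n$ give

$$
\|\Lambda(Y)\|_1\ge t\sqrt d\,|Y|_*,\qquad|Y|_*\le\|Y\|_1 .\tag{S1}
$$

The $W_j$ are part of an orthonormal Hermitian basis, so $\sum_jW_j^2\le dI$. Hence a standard Gaussian $\xi$ has $\mathbb E\,\mathfrak n(\xi)^2\le C\kappa$. By Jensen's inequality, a centered Gaussian vector with covariance at most $a^2I$ has $\mathbb E\,\mathfrak n^2\le Ca^2\kappa$.

*Step 2: one block of eigenvalues.* Let $D$ be a real diagonal $p\times p$ matrix, $p\le d$, whose entries have moduli in $[x,4x]$. Let $G$ be a standard complex Gaussian $d\times p$ matrix. We claim that, with $\eta=c\kappa^{-3/2}$, every fixed Hermitian $Y_0$ satisfies

$$
\Pr\big[\,|Y_0+GDG^\dagger|_*\le\eta dpx/8\,\big]\le2e^{-c\eta^2dp}.\tag{S2}
$$

Take independent copies $G_1,G_2$ of $G$. Put $Y=G_1DG_2^\dagger+G_2DG_1^\dagger$, $f=|Y|_*$ and $w=w(Y)$. Then $\mathbb E|w|^2=2k\|D\|_2^2\ge2kpx^2$. Given $G_2$, the vector $w$ is centered Gaussian with covariance at most $32x^2\|G_2\|^2I$. Thus $\mathbb E\,\mathfrak n(w)^2\le Cx^2d\kappa$. Since $|w|^2\le\sqrt d\,\mathfrak n(w)f$, the Cauchy–Schwarz inequality gives

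$$
(\mathbb Ef^2)^{1/2}\ge\frac{c\,kpx}{d\sqrt\kappa}\ge c\kappa^{-3/2}dpx .
$$

The function $f$ is a seminorm in $G_1$, and $\bar f(G_2)=\mathbb E_{G_1}f$ is a seminorm in $G_2$. Comparing first and second moments twice gives $\mathbb Ef\ge\eta dpx$, which fixes the constant in $\eta$.

By (S1), $f\le8x\|G_1\|_2\|G_2\|_2$. So $\bar f$ is $8x\sqrt{dp}$-Lipschitz. Except with probability $2e^{-c\eta^2dp}$, we therefore have both $\bar f(G_2)\ge\eta dpx/2$ and $\|G_2\|_2\le2\sqrt{dp}$. For such $G_2$, the function $f$ is $16x\sqrt{dp}$-Lipschitz in $G_1$. It follows that

$$
\Pr[f\le\eta dpx/4]\le3e^{-c\eta^2dp}.
$$

The matrices $G_\pm=(G_1\pm G_2)/\sqrt2$ are independent copies of $G$, and $G_+DG_+^\dagger-G_-DG_-^\dagger=Y$. If the event in (S2) occurs for both, then $f\le\eta dpx/4$. Taking a square root proves (S2).

*Step 3: choosing the block.* Put $\omega=\eta/600$ and $\Theta=\lceil(\beta\omega)^{-1/\beta}\rceil$. Let $X\neq0$ be Hermitian on $\mathbb C^{d'}$, with singular values $x_1\ge x_2\ge\cdots$. Choose $\ell$ to maximize $\ell^{1+\beta}x_\ell$, and scale $X$ so that $x_\ell=1/\ell$. Then $x_j\le\ell^\beta j^{-1-\beta}$ for all $j$, and hence

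$$
\|X\|_1\le\frac{2d^\beta}\beta,\qquad\frac1\ell\le x_j\le\frac4\ell\quad(\ell/2<j\le\ell).\tag{S3}
$$

Also $\sum_{j>\Theta\ell}x_j\le\Theta^{-\beta}/\beta\le\omega$. So $X$ is within $\omega$, in trace norm, of the set $\mathcal S_\ell$ of Hermitian matrices of rank at most $\Theta\ell$ that satisfy (S3).

*Step 4: a union bound.* Each element of $\mathcal S_\ell$ is $Z_1Z_1^\dagger-Z_2Z_2^\dagger$, for $d'\times\Theta\ell$ matrices with $\|Z_a\|_2^2\le2d^\beta/\beta$. The volume bound for Euclidean nets shows that $\mathcal S_\ell$ contains a trace-norm $\omega$-net of size at most $(Cd/(\beta\omega))^{C\Theta\ell d'}$.

Let $V_0$ be a standard complex Gaussian $d\times d'$ matrix. For a net point $X'$, the images under $V_0$ of its eigenvectors are independent standard Gaussian vectors. Condition on all except those with indices in $(\ell/2,\ell]$. Apply (S2) with $p=\lceil\ell/2\rceil$ and $x=1/\ell$ to get

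$$
\Pr\big[\,|V_0X'V_0^\dagger|_*\le\eta d/16\,\big]\le2e^{-c\eta^2d\ell}.
$$

The quantities $\Theta$, $\eta^{-1}$ and $\ln(Cd/(\beta\omega))$ are bounded by powers of $\kappa$ whose exponents depend only on $\beta$. If $C_\beta$ is large enough, the assumption $1\le d'\le d\kappa^{-C_\beta}$ makes the total failure probability, over all $\ell$ and all net points, less than $\frac12$.

Fix $V_0$ with no failure and with $\|V_0\|^2\le9d$. Every $X$ scaled as in Step 3 is within $2\omega$ of a net point. By (S1), $|V_0XV_0^\dagger|_*\ge\eta d/16-18d\omega\ge\eta d/32$. Using (S1), (S3) and homogeneity, every Hermitian $X$ satisfies

$$
\|\Lambda(V_0XV_0^\dagger)\|_1\ge\frac{\eta\beta}{64}\,t\,d^{3/2-\beta}\,\|X\|_1 .\tag{S4}
$$

*Step 5: normalization.* Let $Z=V_0^\dagger\Lambda^\dagger(I)V_0$, so that $Z\le9\kappa I$. Applying (S4) to rank-one projectors shows that $Z$ is invertible. With $V=V_0Z^{-1/2}$, the map $X\mapsto\Lambda(VXV^\dagger)$ preserves trace. Since $\|Z^{-1/2}XZ^{-1/2}\|_1\ge\|X\|_1/(9\kappa)$, the claim follows from (S4) and Lemma 1, after increasing $C_\beta$. ∎

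## S3 Retrieving Cost for the Dephasing Channel

**Proof of Proposition 8.** Let $H_\alpha(p)$ be the binary Rényi entropy. We first show that

$$
\Psi_s=s(1-H_\alpha(p))\quad(s\le\tfrac12),\qquad
\Psi_s=\frac1q\log(2+2\lambda^q)-\frac12\quad(s\ge\tfrac12).\tag{S5}
$$

*Lower bound.* Take the seed $\mathrm{id}/2$ and $\sigma=I/2$. The Choi matrix is Bell-diagonal, and the singular vectors can be taken to be normalized Pauli matrices. So $\sigma$ is stationary, and $\log\varphi_s$ has the value in (S5). Proposition 5 and the identity $E_*^*=\Psi$ from the proof of Theorem 2 give the lower bound.

*Upper bound.* Take any seed for $n$ uses, with Choi state $\rho$. Let $\Delta$ be complete dephasing of the $n$ qubits, and put $\sigma=\Delta(\operatorname{Tr}_S\rho)$. Then $(\mathrm{id}\otimes\Delta)(\rho)\le I\otimes\sigma$. The preparation $z\mapsto Z^z\rho Z^z$, for $z\in\{0,1\}^n$, sends the Bernoulli$(p)$ product distribution to $J_\Lambda$. It sends the uniform distribution to $(\mathrm{id}\otimes\Delta)(\rho)$. Monotonicity of $\widetilde D_\alpha$ in its second argument and data processing [15] give

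$$
\widetilde D_\alpha(J_\Lambda\|I\otimes\sigma)\le n(1-H_\alpha(p))\qquad\text{for all }\alpha>1 .\tag{S6}
$$

This settles $s\le\frac12$.

For $s>\frac12$, write $\mathcal N=\mathcal N_2\circ\mathcal N_1$, where the two dephasing channels have coherence factors $\lambda_1=\lambda^{q/2}$ and $\lambda_2=\lambda^{1-q/2}$. Put $1/b=1/q-1/2$, so that $\lambda_1^2=\lambda_2^b=\lambda^q$. Conjugation by the diagonal matrix $\sigma^{-1/4}$ commutes with dephasing. Hölder's inequality, together with (S6) for $\mathcal N_1$ at $\alpha=2$, gives

$$
\varphi_s\le\|M_{\mathcal N_2}\|_b^n\,(1+\lambda_1^2)^{n/2}=\big(2^{-1/2}(2+2\lambda^q)^{1/q}\big)^n .
$$

This proves (S5).

*Legendre transform.* For $s<\frac12$, put $x=p^\alpha/(p^\alpha+(1-p)^\alpha)$. Differentiation gives

$$
r=\Psi_s'=1-h(x),\qquad sr-\Psi_s=D(x\|p).
$$

For $s>\frac12$, put $w=\lambda^q/(1+\lambda^q)$. Then

$$
r=\Psi_s'=\tfrac12(1+h(w)),\qquad sr-\Psi_s=\tfrac{1-r}2+w\log\tfrac1\lambda .
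$$

The one-sided derivatives at $s=\frac12$ are $r_1$ and $r_2$, and the kink produces the straight segment. At that point $x=\frac12-\sqrt{w(1-w)}$. The entropic uncertainty relation for a qubit [20] gives $h(x)+h(w)\ge1$. Since $h(w)<1$, we get $r_1\le h(w)<r_2$.

*Comparison with PEC.* Suppose $\sum_jc_j\mathcal D_j\circ\mathcal N^{\otimes n}\circ\mathcal E=\mathrm{id}$. Taking entanglement fidelities shows that some $\mathcal D_j$ has fidelity at least $1/\sum_j|c_j|$. By (S6) and the fidelity bound of [4], the cost exponent of PEC is at least

$$
\sup_{\alpha>1}\frac{\alpha-1}\alpha\big(r-1+H_\alpha(p)\big).
$$

For $r_1<r\le r_2$, the term $\alpha=2$ equals $E(r)$. The derivative there with respect to $s=(\alpha-1)/\alpha$ is $r-r_1>0$, so the supremum is strictly larger. ∎
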